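# Pruning Nearest Neighbor Classifiers with Optimal Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate a nearest neighbor classifier can remain when most of its $N$ training instances are discarded. Gai and Zhang bounded the test error of their support point classifier by $E\{2N_{support}-N_{self}\}/N$. We first lower this numerator to $N_{support}$. We then give a new pruning strategy whose error depends on the size $\tau$ of a smallest selective subset, which never exceeds $N_{support}$ and can be smaller by a factor of order $N$. For every integer $q\ge1$, the strategy keeps $O(\tau(N/\tau)^{1/q})$ instances, makes no training error, and has test error $O(q\tau/N)$ in any separable metric space. A lower bound shows that this trade-off is optimal up to constant factors, already in Euclidean dimension of order $q$. Given a validation set, the same error is reached in polynomial time, with $O(\tau\ln(eN/\tau))$ additional instances kept.

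## Introduction

The storage and prediction time of a nearest neighbor (NN) classifier grow with the number of instances it keeps. Pruning lowers both costs, but it may discard instances that future data will need. Guarantees for pruning usually become weaker as more instances are kept. We give a guarantee that improves as more are kept, and show that its rate of improvement is the best possible.

Pruning with zero training error goes back to Hart (1968). Ritter et al. (1975) introduced *selective subsets*, in which every training instance has a kept instance nearer than all training instances of the other class. Generalization is commonly proved by sample compression. A consistent subset of size $h$ has test error $O(h\ln(eN/h)/N)$ (Littlestone and Warmuth 1986). The logarithm disappears if the selection is *stable*, that is, unchanged when discarded instances are deleted (Bousquet et al. 2020; Hanneke and Kontorovich 2021).

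Gai and Zhang (2010) keep *support points* near the decision surface. Their Theorem 2 states that

$$E\{p_{error}^{N-1}\}\le E\{2N_{support}(\mathcal D)-N_{self}(\mathcal D)\}/N. \tag{1}$$

The left side is the test error after training on $N-1$ instances. On the right, $\mathcal D$ has size $N$, and $N_{self}$ counts the instances that are their own support points. The support points form a selective subset, but one that can be far larger than the minimum size $\tau$. A smallest selective subset, in turn, need not be stable, so compression only gives it error $O(\tau\ln(eN/\tau)/N)$. Can a pruned classifier reach $O(\tau/N)$, and how many instances must it keep?

We answer this with a two-step strategy that enlarges any selective subset. The first step uses half of each class to assign weights to the other half. The second step samples additional instances according to these weights. Starting from a smallest selective subset, a budget of $K$ instances gives test error of order

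$$\frac{\tau}{N}\cdot\frac{\ln(N/\tau)}{\ln(eK/\tau)}. \tag{2}$$

Three features of this result deserve mention. First, its constants do not depend on the dimension, the margin or the distribution. Second, no pruning rule improves on (2) in the worst case. To our knowledge, neither the upper nor the lower bound was known. Finally, for large budgets, (2) is below what any bound proportional to the number of kept instances can certify, including (1) and the stable compression bounds.

We begin by sharpening (1) for the original classifier. The new strategy and its guarantees come next, followed by the lower bound and a comparison with earlier work. The longer proofs are in the appendix.

## Selective subsets and support points

Let $\mathcal D=(z_1,\dots,z_N)$, with $z_i=(x_i,y_i)$, be drawn independently from a distribution $P$. Inputs lie in a separable metric space and labels in $\{+,-\}$. As in Gai and Zhang's Theorem 1, we assume that equal inputs in $\mathcal D$ have equal labels, almost surely. Instances are identified with their indices, ties go to the smallest index, and all rules are measurable. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

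### Safe sets

The *safe set* $R(z)$ of a labeled point $z=(x,y)$ consists of the training instances strictly nearer to $x$ than every training instance whose label differs from $y$. All its members have label $y$.

A nonempty set $S\subseteq\mathcal D$ *misses* $z$ if $S\cap R(z)=\emptyset$. It is *selective* if it misses no training instance, and $\tau=\tau(\mathcal D)$ is the smallest size of such a set. Write $p_{error}(S)$ for the test error of the NN classifier on $S$, and $p_{miss}(S)$ for the probability that $S$ misses a new point. If $S$ meets $R(z)$, then the nearest member of $S$ to $x$ lies in $R(z)$. This gives the following property.

**Property 1** *We have $p_{error}(S)\le p_{miss}(S)$, and enlarging $S$ cannot increase $p_{miss}(S)$. Every superset of a selective subset is selective and has zero training error.*

### A sharper bound for support points

In this subsection the inputs lie in $\mathbb R^d$. For an instance $i$, let $a$ be the nearest input with the other label. Let $\sigma(i)$ be the instance $j$ of label $y_i$ that minimizes

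$$\|x_j-a\|^2/\langle x_i-a,\,x_j-a\rangle$$

among those with a positive denominator. Then $a$ and $x_{\sigma(i)}$ are Gai and Zhang's support point pair for $i$. If only one label occurs, we set $\sigma(i)=1$ for all $i$ and keep that instance alone.

The ratio equals 1 at $j=i$, so it is at most 1 at $j=\sigma(i)$. Hence

$$\|x_i-x_{\sigma(i)}\|^2\le\|x_i-a\|^2-\|x_{\sigma(i)}-a\|^2<\|x_i-a\|^2 .$$

Thus $\sigma(i)\in R(z_i)$, and so $\tau\le N_{support}$.

Now delete $i$ and recompute the support points. Suppose that $\sigma(i)\ne i$ and that $\sigma(i')=\sigma(i)$ for some $i'\neq i$. The deletion removes neither support point of $i'$, so $i'$ still selects $\sigma(i)$, and $z_i$ is not missed.

A leave-one-out miss therefore requires $\sigma(i)=i$, or that $i$ be the only preimage of $\sigma(i)$. Let $N_{sole}$ count the instances $j$ with $\sigma^{-1}(j)=\{i\}$ for some $i\ne j$. These are support points that $N_{self}$ does not count, and there are at most $N_{self}+N_{sole}$ leave-one-out misses. Averaging over the deleted index gives:

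**Theorem 1** *For $N\ge 2$, the support point classifier satisfies*

$$E\{p_{error}^{N-1}\}\le E\{p_{miss}^{N-1}\}\le\frac{E\{N_{self}+N_{sole}\}}{N}\le\frac{E\{N_{support}\}}{N}. \tag{3}$$

The coefficient 1 cannot be lowered. Put negative mass $1/2$ at the origin, and spread positive mass $1/2$ evenly over $d=N^2$ orthonormal vectors. Once the origin has been sampled, every unseen positive point is misclassified. The error therefore tends to $1/2$, while $E\{N_{support}\}\le N/2+1$.

A much larger loss comes from $N_{support}$ itself. Keep the negative mass at the origin, but make the positive class uniform on the unit circle. Once the origin has been sampled, every positive instance is its own support point, so (1) and (3) are both about $1/2$. Yet $\tau\le7$, because the origin and one instance from each occupied half-open sixth of the circle form a selective subset.

## Enlarging a selective subset

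### Sampling strategy

The strategy takes a selective subset $H$ of size $h$, called the *seed*, and positive integers $k\le N$, $q$ and $t$. Set

$$r=\left\lceil e\,(eN/k)^{1/(2q)}\right\rceil .$$

Each class is treated separately. If it has $n\le4h$ instances, nothing is added from it. Otherwise, choose a uniformly random set $B$ of $b=\lfloor n/2\rfloor$ of its instances outside $H$. We call these the *probes*, and the rest of the class the *pool* $A$.

1. **Reweighting.** Give every pool instance weight 1. A point $z$ with this label is *light* if $R(z)\cap A$ has less than a fraction $1/(rk)$ of the total weight. While some light probe has not been promoted, *promote* the first such probe $z$ by multiplying the weights in $R(z)\cap A$ by $r$.
2. **Drawing.** Draw $trk$ pool instances independently, with probabilities proportional to the final weights.

The output $S$ is the seed together with the drawn instances. For the parameters used below, computing it from the seed and the pairwise distances takes polynomial time.

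The first step is the iterative reweighting of Clarkson (1995), in the hitting set form of Brönnimann and Goodrich (1995). Assadi, Karpov, and Zhang (2019) used a polynomially large multiplier to reduce the number of rounds in streaming linear programming. Here the number of rounds will control the test error.

When analyzing one class, we condition on all labels and on the inputs of the other class. Its instances are then independent draws from the class-conditional distribution $\mu$. Whether one of them belongs to the safe set of a point with this label depends on that pair alone.

Let $m$ be the number of promotions, and $U$ the set of points that are light at the end. Define the *cover cost*

$$f(A,B)=\min\Big\{\sum_{j\in A}v_j+\sum_{i\in B}\xi_i:\ v,\xi\ge0,\ \ \xi_i+\sum_{j\in R(z_i)\cap A}v_j\ge1\ \text{ for all } i\in B\Big\}. \tag{4}$$

**Property 2** *If $f(A,B)\le k$, then $m\le5qk$.*

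**Property 3** *For a fixed pool, fixed $k$ and $q$, and $b$ probes drawn independently from $\mu$, we have $E\{\exp(b\mu(U)/2-2m)\}\le1$.*

Property 2 adapts the usual potential argument for reweighting. Property 3 is an exponential moment form of the stable compression bound of Bousquet et al. (2020).

Our probes are not independent of the pool, since they avoid a seed that depends on all the data. The next property shows that this costs only a factor $3^h$, where a union bound over seeds would cost about $\binom nh$.

**Property 4** *For each fixed set $I$ of $b$ indices of the class, let $Z_I\ge0$ be a function of the data with $E\{Z_I\}\le1$. However the seed is chosen, the random probe set $B$ satisfies $E\{\mathbf 1[n>4h]\,3^{-h}Z_B\}\le1$.*

### Size and test error of the enlarged set

These properties show that few new points are light. Any other point is missed only if both the seed and the random draws miss it. Combining the two observations gives our main result. A bar over an error probability denotes its average over the random choice of probes and draws.

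**Theorem 2** *Let $H$ be a selective subset of size $h$, and let $q\ge1$ be an integer. Both may depend arbitrarily on $\mathcal D$. Run the strategy with $k=h$ and $t=r$. Then $S$ has zero training error, and*

$$|S|\le C\,h\,(N/h)^{1/q},\qquad E\{p_{error}(S)\}\le C\,E\{qh\}/N. \tag{5}$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathcal D$,*

$$\bar p_{error}(S)\le C\,\big(qh+\ln(1/\delta)\big)/N .$$

*The same bounds hold for $p_{miss}$. In particular, they hold with $h=\tau$ when the seed is a smallest selective subset.*

For example, $q=2$ gives error $O(\tau/N)$ with $O(\sqrt{\tau N})$ instances. On the circle data this is a guarantee of $O(1/N)$, where (1) gives about $1/2$.

The guarantee (3) need not be given up. Take a smallest seed and $q=\lceil\ln(eN/\tau)/\ln(eN_{support}/\tau)\rceil$, and add the support points to $S$. The resulting rule keeps $O(N_{support})$ instances. By Property 1, it obeys the error bounds in both (3) and (5).

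### Pruning in polynomial time

Finding a smallest selective subset is NP-hard. In general metric spaces, a logarithmic approximation factor is the best possible under standard complexity assumptions (Flores-Velazco and Mount 2020). We give two rules that do not need such a subset.

Let $\tau^*\le\tau$ be the smallest total of nonnegative weights on $\mathcal D$ that give every $R(z_i)$ weight at least 1. This is the value of a linear program.

**Theorem 3** *There are randomized rules that run in expected polynomial time and output a selective subset $S$ of $\mathcal D$, with the following guarantees.*

*(a) Using $\mathcal D$ alone,*

$$|S|\le C\tau^*\ln(eN/\tau^*),\qquad E\{p_{error}(S)\}\le C\,E\{\tau^*\ln(eN/\tau^*)\}/N .$$

*(b) Using also an independent validation set of size $N$, for any fixed integer $q\ge1$ and with $\bar\tau=E\{\tau(\mathcal D)\}$,*

$$E\{|S|\}\le C\bar\tau\big((N/\bar\tau)^{1/q}+\ln(eN/\bar\tau)\big),\qquad E\{p_{error}(S)\}\le Cq\bar\tau/N .$$

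The main step in (b) shows that the training set covers $N$ fresh probes at expected cost $O(\bar\tau)$, with no logarithmic loss.

## Optimality of the trade-off

### Lower bound

A *pruning rule* is any randomized rule that returns a nonempty subset of $\mathcal D$ with its original labels. It may make training errors, use unlimited computation, and consult a validation set of size $N$. Let $\mathcal P$ be the family of distributions on $\mathbb R^d\times\{+,-\}$ that satisfy our assumption on equal inputs and have $E\{\tau(\mathcal D)\}\le\bar\tau$. Put

$$Q=\frac{\ln(N/\bar\tau)}{\ln(eK/\bar\tau)} .$$

**Theorem 4** *Let $d\ge3$ and $3\le\bar\tau\le K\le N/40$. If a pruning rule has $E\{|S|\}\le K$ for every $P\in\mathcal P$, then for some $P\in\mathcal P$,*

$$E\{p_{error}(S)\}\ge c\,\bar\tau\min(d,Q)/N .$$

For a matching upper bound, apply Theorem 2 with a smallest seed and $q=\lceil2Q\rceil\le3Q$. By concavity, $E\{|S|\}\le C\bar\tau(eK/\bar\tau)^{1/2}$. This is at most $K$ once $K\ge eC^2\bar\tau$, which proves the following.

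**Corollary 1** *Let $\bar\tau\ge3$, $C\bar\tau\le K\le N/40$ and $d\ge\max(3,Q)$. Among pruning rules with expected size at most $K$ on $\mathcal P$, the smallest worst-case expected test error is*

$$\Theta\!\left(\frac{\bar\tau}{N}\cdot\frac{\ln(N/\bar\tau)}{\ln(eK/\bar\tau)}\right).$$

*This order is attained with zero training error and without validation data.*

Theorem 3(b) attains the same order in polynomial time when $K\ge C\bar\tau\ln(eN/\bar\tau)$.

### Differences from compression bounds

Gottlieb, Kontorovich, and Nisnevitch (2014) prune with nets and derive the test error by compression. Flores-Velazco and Mount (2019; 2020) bound the sizes of several selective subsets, including a greedy hitting set and one built from the same geometric construction as the support points. Weighted distance rules have error bounds of order $|S|\ln(eN/|S|)/N$ (Gottlieb, Sharabi, and Weiss 2024; Shafaei, Shahabi Sani, and Lan 2026). Gupta, Kehne, and Levin (2021) remove a logarithm from online set cover in random order. Their gain resembles Theorem 3(a), but their covering sets are fixed in advance, whereas ours are supplied by the sample.

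Table 1 compares the guarantees, with $\ell=\ln(eN/\tau)$.

Table 1: Sizes and error bounds, up to constant factors.

| Rule | Instances kept | $N\times$ error bound |
|---|---|---|
| Support points, by (1) | $N_{support}$ | $N_{support}$ |
| Any stable consistent rule | $K$ | $K$ |
| Greedy selective subset, by compression | $\tau\ell$ | $\tau\ell^2$ |
| Smallest selective subset, by compression | $\tau$ | $\tau\ell$ |
| Theorem 3(a) | $\tau\ell$ | $\tau\ell$ |
| Theorem 2 | $\tau(N/\tau)^{1/q}$ | $q\tau$ |

A better stable rule would not close this gap through its compression bound. Suppose that a rule satisfies $E\{p_{error}\}\le C\,E\{|S|\}/N$ throughout $\mathcal P$, where $d\ge\ln N$ and $N/\bar\tau$ is large. Theorem 4 forces its worst-case expected size to be at least $c\bar\tau\ln(N/\bar\tau)/\ln\ln(N/\bar\tau)$. Its error bound is then larger, by an unbounded factor, than the $O(\bar\tau/N)$ that Theorem 2 gives for fixed $q$.

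## Conclusion

We have obtained the sharp coefficient in the error bound for support points. For a new pruning strategy, we have replaced their number by the size of a smallest selective subset, and the resulting trade-off between storage and test error is optimal up to constant factors. Two questions remain open. One is the optimal trade-off when $d$ is much smaller than $Q$. The other is whether (2) can be reached in polynomial time without validation data.

## Appendix

**Proof of Property 2.** Put $\rho=m/k$ and $\Lambda=\ln(eN/k)\ge1$. Each promotion multiplies the total weight by at most $1+1/k$, so the final total satisfies $W\le Ne^{\rho}$.

Take an optimal solution of (4). It has $v_j\le1$ for all $j$. Let $m_j$ count the promotions that affect pool instance $j$. No probe is promoted twice, so summing the constraints of the promoted probes gives $\sum_jv_jm_j\ge m-k$. Apply Jensen's inequality with weights $v_j/k$, placing the remaining weight on the exponent 0:

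$$k\,r^{\rho-1}\le\sum_jv_jr^{m_j}+\Big(k-\sum_jv_j\Big)\le W+k\le eNe^{\rho}.$$

Thus $(\rho-1)(\ln r-1)\le\Lambda+1\le2\Lambda$. Since $\ln r-1\ge\Lambda/(2q)$, we get $\rho\le4q+1\le5q$. Q.E.D.

**Proof of Property 3.** For $J\subseteq\{1,\dots,b\}$, let $U_J$ be the final light set when only the probes in $J$ are used. The other probes are independent of $U_J$, so

$$Y_J=\mathbf 1[z_i\notin U_J\text{ for all }i\notin J]\;e^{(b-|J|)\mu(U_J)}$$

has expectation at most 1.

If $J$ contains all $m$ promoted probes, the run on $J$ makes the same promotions in the same order as the full run. Then $U_J=U$, and the stopping rule makes the indicator equal to 1. Using $(1+e^x)/2\ge e^{x/2}$, we obtain

$$2^{-b}\sum_JY_J\ge2^{-b}\big(1+e^{\mu(U)}\big)^{b-m}\ge2^{-m}e^{(b-m)\mu(U)/2}\ge e^{b\mu(U)/2-2m}.$$

Taking expectations proves the claim. Q.E.D.

**Proof of Property 4.** Suppose $n>4h$. Given the data and the seed, each particular probe set has probability at most $1/\binom{n-h}b$. Also,

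$$\binom nb\Big/\binom{n-h}b=\prod_{i=0}^{h-1}\frac{n-i}{n-b-i}\le3^h,$$

because $b\le n/2$ and $i<n/4$. The expectation in question is therefore at most $\binom nb^{-1}\sum_IE\{Z_I\}\le1$. Q.E.D.

Theorems 2 and 3(a) both follow from the next lemma.

**Lemma 1** *Suppose that the seed $H$ carries nonnegative weights of total at most $k$ that give every $R(z_i)$ weight at least 1. The inputs $H,k,q,t$ may depend on $\mathcal D$ and on independent randomness. With probability at least $1-\delta$,*

$$N\bar p_{miss}(S)\le C\big(h+qk+e^{-t}h\ln(eN/h)+\ln(1/\delta)\big).$$

*The same inequality holds with expectations on both sides and the last term omitted.*

**Proof.** Consider a class with probability $p>0$ and $n$ training instances. Let $M$ be the $\mu$-probability of a miss, averaged over the probes and draws. This class contributes $pM$ to $\bar p_{miss}$. Fix $u>0$.

*Class size.* Put $\Delta=\max(0,Np-2n)$. Since $M\le1$,

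$$NpM\le2nM+\Delta. \tag{6}$$

As $n$ is binomial, $E\{e^{Np/2-n}\}\le e^{Np(1/2-1+1/e)}\le1$. Hence $\Pr(\Delta>2u)\le e^{-u}$, and $E\{\Delta\}\le2$.

Now condition on the labels, the other class and the independent randomness. If $n\le4h$, then $nM\le4h$. Otherwise, let $V$ be the set of points with this label that $H$ misses. The draws miss a point outside $U$ with probability at most $(1-1/(rk))^{trk}\le e^{-t}$. Therefore

$$M\le\bar\mu(U)+e^{-t}\mu(V), \tag{7}$$

where $\bar\mu(U)$ is the average of $\mu(U)$ over the choice of probes.

*Light points.* For a fixed index set $I$ of size $b$, run the reweighting step with probes $I$, the rest of the class as pool, and parameters $k',q'$. This run does not use the seed. Define

$$Z_I=\sum_{k'=1}^N\sum_{q'\ge1}2^{-k'-q'}\exp\big(b\mu(U_{I,k',q'})/2-2m_{I,k',q'}\big).$$

Property 3, applied conditionally on the pool, gives $E\{Z_I\}\le1$.

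In the actual run, the pool contains all seed instances of the class. Hence $f(A,B)\le k$, and $m\le5qk$ by Property 2. Property 4 and Jensen's inequality now give

$$E\big\{\mathbf 1[n>4h]\,3^{-h}2^{-k-q}\exp\big(b\bar\mu(U)/2-10qk\big)\big\}\le1 .$$

By Markov's inequality, except with probability $e^{-u}$, the condition $n>4h$ implies

$$n\bar\mu(U)\le3b\bar\mu(U)\le C(h+qk+u). \tag{8}$$

*Points missed by the seed.* We use the argument of Littlestone and Warmuth (1986). For a fixed set $J$ of $j\ge1$ indices of the class, let $V_J$ be the set of points it misses. The probability that the other $n-j$ instances avoid $V_J$ while

$$(n-j)\mu(V_J)>j\ln(2en/j)+u$$

is at most $e^{-u}(2en/j)^{-j}$. Since $\binom nj\le(en/j)^j$, these probabilities sum to at most $e^{-u}$.

Take $J$ to be the part of $H$ in this class, and note that $j\ln(eN/j)$ increases on $[1,N]$. Except with probability $e^{-u}$, and whether or not $n>4h$,

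$$n\mu(V)\le3h\ln(eN/h)+u. \tag{9}$$

Combining (6)–(9) for both classes with $u=\ln(6/\delta)$ proves the tail bound. Integrating it proves the bound in expectation. Additive constants are absorbed because $h\ge1$. Q.E.D.

**Proof of Theorem 2.** The output contains $H$, so it is selective. Its size is at most $h+2r^2h$, and $r^2\le4e^3(N/h)^{1/q}$.

Unit weights on $H$ satisfy the hypothesis of Lemma 1 with $k=h$. Since $t=r\ge\ln(eN/h)/(2q)$, we have $e^{-t}\ln(eN/h)\le2q$. Lemma 1 and Property 1 give the error bounds. Q.E.D.

**Proof of Theorem 3(a).** We construct the seed by standard randomized rounding. Let $v$ be optimal weights for $\tau^*$, and put $\Lambda^*=\ln(eN/\tau^*)$. Pick each instance $j$ independently with probability $\pi_j=\min(1,8\Lambda^*v_j)$. Set $\tilde v_j=v_j/\pi_j$ if it is picked, and $\tilde v_j=0$ otherwise.

Whether or not $\pi_j=1$, we have

$$E\{e^{-8\Lambda^*\tilde v_j}\}\le e^{-8\Lambda^*v_j(1-1/e)}.$$

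By Markov's inequality, a given $R(z_i)$ has $\tilde v$-weight below $1/2$ with probability at most $e^{-8\Lambda^*(1/2-1/e)}\le\tau^*/(eN)$. Call such an instance $i$ *deficient*.

Let $H$ consist of the picked and the deficient instances. Give each deficient instance weight 1, and each other member weight $\min(1,2\tilde v_j)$. Since $i\in R(z_i)$, every $R(z_i)$ now has weight at least 1, so $H$ is selective.

The expected size of $H$ is at most $9\tau^*\Lambda^*$, and its expected total weight is at most $3\tau^*$. Repeat the rounding until $h\le27\tau^*\Lambda^*$ and the total weight is at most $9\tau^*$. Each attempt succeeds with probability at least $1/3$.

Run the strategy with $k=\min(N,\lceil9\tau^*\rceil)$ and $q=t=\lceil\Lambda^*\rceil$. Then $r\le5$, so $|S|\le h+10tk\le C\tau^*\Lambda^*$. Also $e^{-t}h\ln(eN/h)\le e^{-t}N\le\tau^*$. Lemma 1 gives the error bound. Q.E.D.

**Proof of Theorem 3(b).** Take the seed from (a). For each class that occurs in $\mathcal D$, use the whole class as the pool and the validation instances of that label as probes. Safe sets still refer to $\mathcal D$. Let $f_+$ and $f_-$ be the cover costs, taken as 0 for a class absent from $\mathcal D$. Perform both steps for each class that occurs, whatever its size, with

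$$k=\lceil\max(f_+,f_-,\tau^*)\rceil\le N,\qquad\Lambda=\ln(eN/k),\qquad t=\lceil2\ln\Lambda\rceil+1 .$$

*Size.* We have $h\le27k\Lambda$ and $t^2\le C\Lambda$. Hence

$$|S|\le h+(t^2+r^2)k\le Ck\big(\Lambda+(N/k)^{1/q}\big). \tag{10}$$

*Error.* Consider one class, with the notation of Lemma 1. If $n=0$, then $NpM\le\Delta$. Otherwise, let $n'$ be its number of validation instances, and put $\Delta'=\max(0,Np-2n')$. As in (6) and (7),

$$NpM\le2n'\mu(U)+\Delta'+2e^{-t}n\mu(V)+\Delta .$$

Condition on $\mathcal D$ and the validation labels. Sum Property 3 over the possible values of $k$ with weights $2^{-k}$, and apply Property 2 to the actual value. This gives

$$E\{2^{-k}\exp(n'\mu(U)/2-10qk)\}\le1,$$

so $E\{n'\mu(U)\}\le CqE\{k\}$ by Jensen's inequality.

Next, $h\ln(eN/h)\le\max(h,k)\Lambda\le27k\Lambda^2$ and $e^{-t}\le\Lambda^{-2}$. Thus (9) gives $E\{e^{-t}n\mu(V)\}\le CE\{k\}$. Altogether, $E\{p_{error}(S)\}\le CqE\{k\}/N$.

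The right side of (10) is concave and increasing in $k\in[1,N]$, and its ratio to $k$ is decreasing. Both claims will therefore follow from $E\{k\}\le C\bar\tau$.

*Cover cost of fresh probes.* We use the following result (Boucheron, Lugosi, and Massart 2013, Theorem 6.12). Let $Y\ge0$ be a function of independent variables. Suppose there are functions $Y_i$, not depending on the $i$-th variable, with $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$. Then for every real $\lambda$,

$$E\{e^{\lambda Y}\}\le\exp\big((e^\lambda-1)E\{Y\}\big).$$

In particular, $E\{e^{-Y}\}\le e^{-E\{Y\}/2}$.

By linear programming duality,

$$f(A,B)=\max\Big\{\sum_{i\in B}\eta_i:\ 0\le\eta_i\le1,\ \sum_{i:\,j\in R(z_i)}\eta_i\le1\ \text{ for all } j\in A\Big\}.$$

For an optimal $\eta$, deleting probe $i$ lowers the value by an amount in $[0,\eta_i]$. So the cited result applies to $f$ as a function of the probes.

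Condition on the training labels and the other class, and let $b=\lfloor n/2\rfloor$. Let $F(A)\le b$ be the expected cover cost of $b$ fresh probes with pool $A$. Write $A_0$ for the whole class. For each fixed index set $I$ of size $b$, the variable

$$Z_I=\exp\big(F(A_0\setminus I)/2-f(A_0\setminus I,I)\big)$$

has expectation at most 1.

Apply Property 4 with a smallest selective subset as the seed. This subset is used only in the analysis. When $B$ avoids it, $f(A_0\setminus B,B)\le\tau$. Enlarging a pool cannot raise a cover cost, so $F(A_0)\le F(A_0\setminus B)$. Consequently,

$$E\big\{\mathbf 1[n>4\tau]\exp\big(F(A_0)/2-(1+\ln3)\tau\big)\big\}\le1 .$$

Using $x\le e^x$ and removing the conditioning, we get $E\{\mathbf 1[n>4\tau]F(A_0)\}\le2+5\bar\tau$.

Cover costs are monotone and subadditive in the probes. If $n>4\tau$, divide the validation probes into groups of size at most $b$. Given $\mathcal D$, their expected cost is at most

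$$(Np/b+1)F(A_0)\le7F(A_0)+\Delta,$$

where we used $Np\le2n+\Delta$, $n\le3b$ and $F(A_0)\le b$. If $n\le4\tau$, their expected cost is at most $Np\le8\tau+\Delta$. Hence $E\{f_\pm\}\le C\bar\tau$, and so $E\{k\}\le C\bar\tau$. Q.E.D.

**Proof of Theorem 4.** Set

$$g=\lfloor\bar\tau/3\rfloor,\qquad s=\lceil4K/g\rceil,\qquad q=\min\left(\Big\lfloor\frac{d-1}2\Big\rfloor,\ \Big\lfloor\frac{\ln(N/(4g))}{\ln(2s)}\Big\rfloor\right).$$

Then $g\ge\bar\tau/6$, $s\ge12$ and $8gs\le40K\le N$. It follows that $q\ge1$ and

$$N\ge4g(2s)^q\ge4gqs^q .$$

We also have $\ln(N/(4g))\ge\frac12\ln(N/\bar\tau)$ and $\ln(2s)\le\ln(60K/\bar\tau)\le5\ln(eK/\bar\tau)$. Therefore $q\ge\min(d,Q)/20$.

*One cluster.* We work in $(\mathbb R^2)^q\times\mathbb R\subseteq\mathbb R^d$. Let $\omega_1,\dots,\omega_s$ be equally spaced unit vectors in the plane. Put $\beta=2\sqrt q$ and $\gamma=13q/(1+\cos(2\pi/s))$. A cluster with parameter $\theta\in\{1,\dots,s\}^q$ contains:

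- a negative *center* at the origin;
- a positive *hub* $w_a=(\omega_{a_1},\dots,\omega_{a_q},\beta)$ for every $a\in\{1,\dots,s\}^q$;
- positive *rare points* $x^{(1)},\dots,x^{(q)}$, where $x^{(i)}$ has $\gamma\omega_{\theta_i}$ in the $i$-th plane, zero in the other planes, and last coordinate $-\beta$.

Any two hubs satisfy $\|w_a-w_{a'}\|^2\le4q<5q=\|w_a\|^2$. Distinct rare points have squared distance $2\gamma^2>\gamma^2+\beta^2=\|x^{(i)}\|^2$. Finally,

$$\|x^{(i)}-w_a\|^2-\|x^{(i)}\|^2=13q-2\gamma\langle\omega_{\theta_i},\omega_{a_i}\rangle .$$

This is negative if $a_i=\theta_i$, in which case we say that $w_a$ *matches* $x^{(i)}$. Otherwise it is positive.

*The distribution.* Take $g$ clusters with independent uniform parameters, and shift cluster $j$ by $2^jL$ along the last axis. Here $L$ is large enough for the finitely many distance comparisons below.

In each cluster, give the center mass $1/(2g)$ and each rare point mass $1/(4N)$. The hubs share the remaining mass $1/(2g)-q/(4N)\ge1/(4g)$ equally. Each hub thus has mass at least $q/N$.

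The hub $w_\theta$ matches every rare point of its cluster, and it is absent from $\mathcal D$ with probability at most $e^{-q}$. To form a selective subset, keep each sampled center, and keep $w_\theta$ when it occurs. When it does not, keep the sampled rare points and one sampled hub, if any. For every choice of parameters, this gives

$$E\{\tau\}\le g(2+qe^{-q})\le\bar\tau .$$

All these distributions therefore belong to $\mathcal P$.

*Clusters whose center is not kept.* If some positive point of such a cluster is kept, its center is misclassified.

Suppose instead that nothing in cluster $j$ is kept. Let $x$ and $x'$ be the unshifted positions of points in clusters $j$ and $l\ne j$, and put $D=(2^l-2^j)L$. Their squared distance is

$$D^2+2D(x'_{last}-x_{last})+\|x'-x\|^2 .$$

For fixed $j$, the numbers $|2^l-2^j|$ are distinct. So for large $L$, neither the cluster nor the last coordinate of the nearest kept point depends on $x$. Within a cluster the last coordinate determines the label. Hence all of cluster $j$ receives one label, and either its center or all its hubs are misclassified.

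In both cases the cluster contributes error at least $1/(4g)\ge q/(4N)$, which is the total mass of its rare points.

*Counting errors.* Call a rare point *unseen* if it occurs in neither the training set nor the validation set. If its center is kept, an unseen rare point is misclassified unless a kept hub of its cluster matches it. Together with the previous paragraph, this shows that

$$p_{error}(S)\ge\frac1{4N}\,\#\{\text{unseen rare points with no kept matching hub}\}.$$

Each rare point is unseen with probability at least $1-2N/(4N)=1/2$. The probability of any data in which $x^{(i)}$ is unseen does not depend on $\theta_i$. Given such data and the rule's randomness, $\theta_i$ is therefore still uniform. If $K_j$ hubs of its cluster are kept, one of them matches it with probability at most $K_j/s$.

Averaging over the parameters and using $\sum_jE\{K_j\}\le K$, we obtain

$$E\{p_{error}(S)\}\ge\frac q{4N}\Big(\frac g2-\frac Ks\Big)\ge\frac{qg}{16N}\ge\frac{c\,\bar\tau\min(d,Q)}N .$$

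Some fixed choice of parameters attains this bound. Q.E.D.
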